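# Label leakage into spare hidden states: a sharp threshold and an iterated-logarithm law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multilabel classifier for time series can be trained by minimizing a weighted classification loss plus the negative log-likelihood of a hidden Markov model, jointly over the parameters and the state path. The path then sees the labels and may be used to store their noise. We determine when this happens and how much is stored. If at least one more state is fitted than the data contain, the Bayes performance is recovered if and only if the scale of the loss is at most an explicit critical weight. This weight depends on the joint law of the labels, and label dependence can divide it by the number of labels. When the scale exceeds it by a factor $1+\gamma$ and there are $m$ spare states, the excess error and the rate of spurious switches are at most $\exp\{-(1+o(1))\gamma^{-1}\log_m(1/\gamma)\}$ as $\gamma\downarrow0$, where $\log_m$ is the $m$-fold iterated logarithm. The bound is exact whenever the critical weight is attained on a set of positive probability, as under a constant noise rate. Each spare state thus adds exactly one logarithm.**

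***Index Terms*—Central condition, hidden Markov models, label dependence, overfitting, phase transition, Viterbi training.**

## I. Introduction

VIDEOS and many other signals pass through long homogeneous scenes, and the rule linking features to labels may change from scene to scene. A convenient way to learn such rules is to give each hidden state its own classifier and optimize over the state path together with the parameters. Che, Zhu, and Shen [1] propose an estimator of this kind for multilabel classification. In the complete-data likelihood of a Gaussian hidden Markov model, they replace the label term by a weighted misclassification loss. They state that a global minimizer is consistent when scene changes are rare. The same principle underlies jump models [2].

The weights in [1] are chosen by the user, and multiplying all of them by a constant leaves the Bayes rule unchanged. It does change the estimator, because a path can now profit from inventing a scene wherever the labels happen to be noisy. Two questions follow. First, for which weights does the learned transition matrix prevent this? Second, how does the damage depend on the number of fitted states?

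Several lines of work are relevant. Viterbi training is known to be biased when the chain is fixed [3], whereas the effect studied here persists as true switches become rare. Recent results on overspecified [4] and slowly mixing [5] Gaussian hidden Markov models involve no supervised loss. Two-part codes can be inconsistent in classification [6], and their worst-case limiting error over priors and distributions is now known [7]. Those lower bounds use specially constructed priors and do not decide the behavior of a given Markov code on a given distribution. Sharp minimal penalties are known for Gaussian model selection [8]. Finally, the central condition [9] is a standard sufficient condition for the convergence of code-length penalized estimators, by an argument going back to [10], [11].

In this article, we answer both questions. Theorem 1 shows that a single spare state makes the central condition necessary as well as sufficient, including at the boundary. Theorem 2, the main result, gives the size of the failure just above the boundary. A nearly optimal path uses one spare state to absorb bursts of label noise. It uses the other $m-1$ as copies of a true state, which serve only to describe bursts of bursts cheaply. We prove that, to leading order in the exponent, no choice of transitions, Gaussian parameters, and classifiers does better.

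The closest result we know concerns a different model. For a copolymer with a prescribed heavy-tailed renewal law, Berger, Giacomin, and Lacoin [12] obtain singularities of the forms $\exp\{-\Theta(\gamma^{-1}\log(1/\gamma))\}$ and $\exp\{-\Theta(\gamma^{-1}\log\log(1/\gamma))\}$, with unmatched constants. Here the law of the path is learned, every depth of iteration occurs, and the constants match. Our lower bound nests the rare-stretch strategy of [13], using the classical estimate for high-scoring segments [14]. Our upper bound combines fractional moments, as in [15], with a first-passage inequality that is uniform over transition matrices.

Section II defines the estimator, Section III states the results, and Section IV works out examples. Section V discusses limitations. All proofs are in the Appendix.

## II. Methodology

We observe frames $(X_t,Y_t)\in\mathbb R^d\times\{\pm1\}^K$, $t=1,\ldots,T$. Given latent states $Z_t\in\{1,\ldots,S_0\}$, the frames are independent with laws $P_{Z_t}$. Under $P_s$, with expectation $\mathbb E_s$, the predictor has the Gaussian density $\phi_s$.

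### A. Joint minimization with a weighted loss

The loss of [1] is
$$L(y,f)=\sum_{k=1}^K|\delta_k(y)|\,\mathbb I(\delta_k(y)f_k<0),\qquad f\in\{\pm1\}^K,$$
where the functions $\delta_k$ encode the false positive and false negative weights. We allow arbitrary real functions $\delta_k$. The Hamming loss is the case $\delta_k(y)=y^k$. The Bayes rule in state $s$ is $f^\star_{s,k}(x)=\operatorname{Sign}\mathbb E_s(\delta_k(Y)\mid X=x)$.

We fit $S=S_0+m$ states, of which $m\ge0$ are *spare*, by minimizing
$$
\begin{aligned}
H_\beta={}&\beta\sum_{t=1}^T L(Y_t,f_{z_t}(X_t))-\sum_{t=1}^T\log\phi_{\mu_{z_t},\Omega_{z_t}}(X_t)\\
&-\sum_{t=1}^{T-1}\log p_{z_tz_{t+1}}-\log\pi_{z_1}+\lambda\sum_{j=1}^SJ(\Omega_j).
\end{aligned}\tag{1}
$$
The minimum is over the path $z$, the classifiers $f_j$, the means $\mu_j$, the precision matrices $\Omega_j$, the transition matrix $p$, and the initial law $\pi$. Here $J$ is the graphical lasso penalty. This is the cost (4) of [1], with the common scale $\beta>0$ of the weights displayed.

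### B. Computation

Our results concern global minimizers of (1), and hold equally for any fit within $o_P(T)$ of the minimum. The decoding step (5) of [1] omits the label loss, so the algorithm there need not minimize (1). We make no claim about its output.

## III. Statistical learning theory

Let $r_s(f)=\mathbb E_s[L(Y,f(X))-L(Y,f_s^\star(X))]$. For a minimizer of (1), define the excess error and the switch rate by
$$\mathcal R=\frac1T\sum_{t=1}^Tr_{Z_t}(\hat f_{\hat z_t}),\qquad \rho=\frac1T\,\#\{t<T:\hat z_{t+1}\ne\hat z_t\}.$$
Thus $\mathcal R$ tests the classifier fitted at a random time on a fresh frame from the true scene at that time. It requires no matching of fitted and true states.

*Assumption 1:* (Model) The quantities $d,K,S$ and the laws $P_s$ do not depend on $T$. The densities $\phi_s$ are distinct, and $\mathbb E_s(\delta_k(Y)\mid X)\neq0$ almost surely for all $s,k$.

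*Assumption 2:* (Rare scene changes) The path $Z$ has $o_P(T)$ switches. For some $c_0>0$, each true state occupies at least $c_0T$ frames with probability tending to one.

The first part of Assumption 2 holds for a Markov chain whose switching probabilities tend to zero, at any rate. The case $S_0=1$ is allowed.

*Assumption 3:* (Parameter space) Each $(\mu_j,\Omega_j)$ ranges over a compact set $\Theta$ of nondegenerate Gaussian parameters containing the true ones. The matrix $p$ ranges over all transition matrices with $p_{jj}\ge1/2$, and $\lambda=o(T)$. Each $f_j$ ranges over a finite nonrandom class $\mathcal F_T$ with $\log|\mathcal F_T|=o(T)$. Every measurable classifier is a limit in Gaussian measure of some $f_T\in\mathcal F_T$.

For example, after mapping $\mathbb R^d$ to a cube, $\mathcal F_T$ may consist of all leaf labelings of a midpoint tree with $o(T)$ splits and shrinking cells.

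For a nonempty $A\subset\{1,\ldots,K\}$, put
$$\psi_{s,A}(x,\beta)=\mathbb E_s\Big[\exp\Big(-\beta\sum_{k\in A}f^\star_{s,k}(x)\delta_k(Y)\Big)\Bigm|X=x\Big]$$
and $\beta_{s,A}(x)=\sup\{\beta\ge0:\psi_{s,A}(x,\beta)\le1\}$. The *critical weight* is
$$\beta_c=\min_{s,A}\ \operatorname*{ess\,inf}_x\ \beta_{s,A}(x)\in[0,\infty].\tag{2}$$
Let $\beta_1$ be the same minimum taken over singletons $A$ only.

*Lemma 1:* (Critical weight) We have $\beta\le\beta_c$ if and only if, for all $s$ and all measurable $f$,
$$\mathbb E_s\big[e^{\beta\{L(Y,f_s^\star(X))-L(Y,f(X))\}}\bigm|X\big]\le1\quad\text{a.s.}$$
Moreover, $\beta_1/K\le\beta_c\le\beta_1$.

The displayed inequality is the conditional form of the central condition [9].

*Theorem 1:* (Sharp threshold) Let Assumptions 1–3 hold.

(i) If $\beta\le\beta_c$, then $\mathcal R\to0$ and $\rho\to0$ in probability, for every $m\ge0$.

(ii) If $\beta>\beta_c$ and $m\ge1$, then there is $c>0$ such that $\mathcal R\ge c$ and $\rho\ge c$ with probability tending to one.

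The threshold is therefore the same for all $m\ge1$. The number of spare states appears in the behavior above it. Write $\log_0x=x$ and $\log_{i+1}x=\log(\log_ix)$.

*Assumption 4:* (Attainment) For some $s$ and $A$, the set $\{x:\beta_{s,A}(x)=\beta_c\}$ has positive measure.

*Theorem 2:* (Iterated-logarithm law) Let Assumptions 1–3 hold, with $0<\beta_c<\infty$ and $\beta=(1+\gamma)\beta_c$. For each $\varepsilon>0$ there is $\gamma_0>0$ such that the following hold for every fixed $\gamma\in(0,\gamma_0)$ as $T\to\infty$.

(i) If $m=0$, then $\mathcal R\to0$ and $\rho\to0$ in probability.

(ii) If $m\ge1$ and Assumption 4 holds, then with probability tending to one,
$$\exp\Big\{-(1+\varepsilon)\frac{\log_m(1/\gamma)}{\gamma}\Big\}\ \le\ \mathcal R,\ \rho\ \le\ \exp\Big\{-(1-\varepsilon)\frac{\log_m(1/\gamma)}{\gamma}\Big\}.$$
The upper bound does not require Assumption 4.

Once $\gamma$ and $m$ are given, the leading exponent does not depend on $d$, $K$, $S_0$, the loss, or the noise distribution.

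## IV. Examples

All examples use the Hamming loss, and all values are computed in closed form.

### A. Label dependence

Here $\beta_1$ is the essential infimum of $|\operatorname{logit}P_s(Y^k=1\mid X=x)|$ over $s,k,x$. If one such probability passes continuously through $1/2$, as in a logistic model, then $\beta_c=0$. One spare state then causes inconsistency at every positive weight.

Now let each label differ from its Bayes value with constant probability $q<1/2$. If the errors are conditionally independent, then $\beta_c=\log\{(1-q)/q\}$. If all labels of a frame are flipped together, then $\beta_c=K^{-1}\log\{(1-q)/q\}$. Both models satisfy Assumption 4, and they have the same Bayes rule and Bayes error. They attain the two ends of the range in Lemma 1.

TABLE I. CRITICAL WEIGHTS. WITH A SPARE STATE, THE CHOICE $\beta=1$ IS CONSISTENT EXACTLY FOR ENTRIES THAT ARE AT LEAST ONE.

| $q$ | Independent errors | Common flip, $K=5$ | Common flip, $K=15$ |
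|---|---|---|---|
| 0.01 | 4.595 | 0.919 | 0.306 |
| 0.10 | 2.197 | 0.439 | 0.146 |
| 0.30 | 0.847 | 0.169 | 0.056 |

### B. The correct number of states

By Theorem 2(i), knowing $S_0$ gives some protection beyond $\beta_c$. That protection is limited.

*Proposition 1:* Let Assumptions 2 and 3 hold with $S=S_0=2$, predictors $N(\pm1,1)$, and $N(0,1)$ allowed by $\Theta$. Let $K=15$, and let all labels of a frame equal one sign, independent of $(X,Z)$ and negative with probability $0.1$. For $\beta=1$ there is $c>0$ such that, with probability tending to one, $\sum_sr_s(\hat f_{\sigma(s)})\ge c$ for both permutations $\sigma$.

The Bayes rule here is constant, and scene changes may be arbitrarily rare. Hence Theorem 1 of [1], read as a statement about global minimizers, needs a restriction on the weights.

## V. Discussion

When a state path is optimized against a classification loss, the scale of the loss determines whether the estimator is consistent. With spare states the admissible range is exactly $(0,\beta_c]$, and it cannot be read from the marginal noise rates. Under the conditions of Theorem 2(ii), the error just beyond this range is positive but smaller than every power of $\gamma$, so simulations near the threshold could easily miss it.

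Our limits send $T\to\infty$ first, with $S$ fixed. We have not determined the exact singularity when Assumption 4 fails, or the exact threshold when $m=0$.

## Appendix

### A. Conventions and basic estimates

We condition on $Z$ and regard it as deterministic, with $o(T)$ switches and at least $c_0T$ frames in each state. A *stretch* is a maximal interval on which $Z$ is constant. Positive constants $c,C$ may change between lines. In the estimates used for Theorem 2 they do not depend on $\gamma\in(0,1]$, although the $o_P(T)$ terms may. We write $\ell_i=\log_i(1/\gamma)$.

An *action* is a triple $a=(\mu,\Omega,f)$, with Gaussian density $\phi_a$. Relative to a true state $s$, define
$$G=\log\frac{\phi_a}{\phi_s}(X),\qquad \Delta=L(Y,f^\star_s(X))-L(Y,f(X)),$$
$$h^2=1-\int\sqrt{\phi_a\phi_s},\qquad \bar r=\mathbb E_s|\Delta|\ge r_s(f).$$
The variable $\Delta$ ranges over a fixed finite set, and $\mathbb E_s(\Delta\mid X)\le0$. Since Assumption 1 excludes ties, for each $\varepsilon>0$ we have $\bar r\le\varepsilon+C_\varepsilon r_s(f)$.

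*Proof of Lemma 1:* Where $f$ differs from $f_s^\star$ exactly on the labels in $A$, we have $\Delta=-\sum_{k\in A}f^\star_{s,k}\delta_k(Y)$. Also $\psi_{s,A}(x,\cdot)$ is convex and equals one at zero. This gives the equivalence. Hölder's inequality gives $\psi_{s,A}(x,\beta)\le\prod_{k\in A}\psi_{s,\{k\}}(x,|A|\beta)^{1/|A|}$, so $\beta_c\ge\beta_1/K$. The bound $\beta_c\le\beta_1$ is immediate. ∎

For a path $z$, let $n_j$ count the times $t<T$ with $z_t=j$. Let $N_j$ count those followed by a switch, and put $N=\sum_jN_j$. Let $\mathcal E(z)$ be the minimum of $-\sum_t\log p_{z_tz_{t+1}}$ over admissible $p$. The minimizing matrix leaves $j$ with probability $b_j=\min(1/2,N_j/n_j)$, taken as zero if $N_j=0$. Put $v_j=\log(1/b_j)$. Terms with $N_j=0$ are omitted from sums. Using $-\log(1-b)\le2b$ for $b\le1/2$ and the log-sum inequality, we obtain
$$\sum_jN_jv_j\le\mathcal E\le\sum_jN_jv_j+CN,\qquad \mathcal E\le N\log(T/N)+CN.\tag{3}$$

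The *gain* of a path and $S$ actions is
$$\Gamma=\sum_t(G_t+\beta\Delta_t)-\mathcal E(z),$$
where the $t$th term uses the frame $(X_t,Y_t)$, the true state $Z_t$, and the action $a_{z_t}$. Minimizing (1) maximizes $\Gamma$ up to $o(T)$.

We round the fitted Gaussian parameters to a $1/T$-net of $\Theta$ of polynomial size. This changes the gain by $O_P(1)$ and leaves $\mathcal R$ and $\rho$ unchanged. Call the resulting gain $\hat\Gamma$. Replacing fixed measurable classifiers by their approximants in $\mathcal F_T$ changes the gain by $o_P(T)$, uniformly over paths. Hence, for any fixed actions and any data-dependent path,
$$\hat\Gamma\ge\Gamma-o_P(T).\qquad\text{In particular,}\quad\hat\Gamma\ge-o_P(T),\tag{4}$$
by taking $z=Z$ and the true actions.

From now on $p,N,N_j,v_j,\mathcal E$ refer to $\hat z$, except in Lemma 4. We write $D$ and $\mathcal H$ for the sums of $\bar r$ and $h^2$ along the fitted path, so that $T\mathcal R\le D$.

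The rounded actions and the transition counts take only $e^{o(T)}$ values. Markov's inequality therefore gives the following.

**Union bound.** Suppose that each such value determines a random function $F(z)$ and a number $\theta\in[1/2,1]$ with $\mathbb E\max_ze^{\theta F(z)}\le e^{o(T)}$, uniformly. Then the function determined by the fitted values satisfies $F(\hat z)\le o_P(T)$.

When $\beta\le2\beta_c$, put $\gamma=(\beta/\beta_c-1)_+$ and define the *score*
$$\xi=\frac{G+\beta\Delta}{1+\gamma}.$$
Let $\xi_t(j)$ be its value at time $t$ for action $a_j$. The *deficit* is $B=\mathcal E-\sum_t\xi_t(\hat z_t)$. By (4),
$$\hat\Gamma=\gamma\mathcal E-(1+\gamma)B,\qquad B\le\gamma\mathcal E+o_P(T).\tag{5}$$

*Lemma 2:* (Moments) The following hold uniformly over true states and actions. Statements involving $\xi$, and all of (a), assume $\beta\le 2\beta_c$.

(a) $\mathbb E_se^\xi\le1$, $\ \mathbb E_se^{\xi/2}\le e^{-c(h^2+\bar r)}$, and $\bar r\le Cr_s(f)$.

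(b) For $\zeta=\xi$ or $\zeta=G$, and all $x,y\ge0$,
$$\mathbb E_s[e^\zeta;\zeta>x+y]\le Ce^{-cy}\,\mathbb E_s[e^\zeta;\zeta>x].$$

(c) For $x\ge4$, $\ \mathbb E_se^{G+\beta\Delta}\le1+C(x\bar r+x^{-c}h^2)$.

*Proof:* (a) Put $\alpha=1/(1+\gamma)\in[1/2,1]$ and $\beta'=\alpha\beta\le\beta_c$. Lemma 1 and $\mathbb E_se^{\alpha G}\le1$ give the first claim.

Since $2e^{x/2}=1+e^x-(e^{x/2}-1)^2$ and $\Delta$ has finite range,
$$\mathbb E_s(e^{\beta'\Delta/2}\mid X)\le1-c\,\mathbb E_s(|\Delta|\mid X).$$
Cauchy–Schwarz now gives $\mathbb E_se^{\xi/2}\le(1-c\bar r)^{1/2}$. Jensen's inequality gives $\mathbb E_se^{\xi/2}\le(1-h^2)^\alpha$. The geometric mean of these bounds proves the second claim. For the third, $\beta' r_s(f)\ge\mathbb E_s(e^{\beta'\Delta}-1-\beta'\Delta)\ge c\bar r$.

(b) Take $\alpha=1$ when $\zeta=G$. Up to bounded factors, tilting by $e^\zeta$ gives $X$ the Gaussian density proportional to $\phi_a^\alpha\phi_s^{1-\alpha}$. In its standard normal coordinates $U$, we have $|\zeta-g(U)|\le C$ for a quadratic polynomial $g$ with bounded coefficients and $g(0)=0$. It suffices to show $\mathbb P(g>x+y)\le Ce^{-cy}\mathbb P(g>x)$ for $x\ge0$ and large $y$.

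Condition on the direction of $U$, and suppose $g$ exceeds $x+y$ on that ray. Let $t_2$ be the first radius at which $g=x+y$, and let $t_1$ be the last earlier radius at which $g=x$. The radial derivative is at most $C(1+t)$, so $t_2^2-t_1^2\ge cy$.

The $\chi_d^2$ tail satisfies $\bar F(t)\asymp(1+t)^{d/2-1}e^{-t/2}$. Hence $\bar F(t_2^2)\le Ce^{-cy}\bar F(t_1^2)$, and for large $y$,
$$\bar F(t_2^2)\le Ce^{-cy}\{\bar F(t_1^2)-\bar F(t_2^2)\}.$$
The left side bounds the conditional probability of $g>x+y$, and $g>x$ on $(t_1,t_2)$. This proves (b).

(c) We have $\mathbb E_s(e^{\beta\Delta}\mid X)\le1+C\,\mathbb E_s(|\Delta|\mid X)$. Splitting according to whether $e^G\le x$ gives the bound $1+Cx\bar r+C\,\mathbb E_s[e^G;e^G>x]$. By (b), the last expectation is at most $Cx^{-c}\,\mathbb E_s[e^G;e^G>4]$. This is at most $Cx^{-c}h^2$, because $\phi_a\le4(\sqrt{\phi_a}-\sqrt{\phi_s})^2$ where $e^G>4$. ∎

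*Lemma 3:* (Deficit of a switch) For each true state and action, let $\zeta$ be a function of the frame with $\mathbb E_se^\zeta\le1$ and $\zeta\ge-C$ on $\{|X|\le1\}$. Then
$$\mathcal E-\sum_t\zeta_t(\hat z_t)\ge cN-o_P(T).$$

*Proof:* Fix the actions and counts. Obtain $\tilde p$ by multiplying the off-diagonal entries of $p$ by $w>1$, and put
$$V_t(i,j)=\max_l\ \tilde p_{il}\tilde p_{lj}\,e^{\zeta_t(l)+\zeta_{t+1}(j)}.$$
Factor out $e^{\zeta_{t+1}(j)}$, which is independent of the rest and has mean at most one. For $j\ne i$, the remaining maximum is at most the sum over $l$ minus the smaller of the terms $l=i$ and $l=j$. Since $p_{ii},p_{jj}\ge1/2$, that smaller term has mean at least $cp_{ij}$. Thus
$$\sum_j\mathbb EV_t(i,j)\le1+2(w^2-1)b_i-cb_i\le1$$
for a suitable constant $w>1$. Summing over the states at every second time and using independence gives
$$\mathbb E\max_z\ e^{\sum_t\zeta_t(z_t)}\prod_t\tilde p_{z_tz_{t+1}}\le C.$$
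The union bound finishes the proof. ∎

We record three consequences. When $\beta\le2\beta_c$, take $\zeta=\xi$ and then $\zeta=\xi/2+c(h^2+\bar r)$. Since (4) implies $\sum_t\xi_t(\hat z_t)\ge-o_P(T)$, we get
$$cN\le B+o_P(T),\qquad \mathcal H+D\le C\mathcal E+o_P(T).\tag{6}$$
For any $\beta$, take $\zeta=G+\beta\Delta-\log\max(1,\mathbb E_se^{G+\beta\Delta})$. By (4) and Lemma 2(c),
$$N\le C(xD+x^{-c}\mathcal H)+o_P(T)\quad\text{for all }x\ge4.\tag{7}$$

### B. Nested bursts

*Lemma 4:* (Construction) Let $m\ge1$ and $\varepsilon>0$. Suppose that for some true state $s$, classifier $f$, and $\beta_0>0$, we have $\mathbb E_se^{\beta_0\Delta}=1$ and $\mathbb E_s\Delta<0$. For all sufficiently small $\gamma>0$ and each $\beta\ge(1+\gamma)\beta_0$, with probability tending to one,
$$\hat\Gamma\ge T\exp\{-(1+2\varepsilon)\ell_m/\gamma\}.$$

*Proof:* In this proof $\xi_t=\beta_0\Delta_t$, and all frames considered have law $P_s$. Put
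$$v=(1+\varepsilon)\ell_m/\gamma,\qquad \nu_i=e^6\ell_{m-i},\qquad R_i=\lceil2\log\nu_{i+1}\rceil,\qquad M=\lceil e^{1/\gamma}\rceil.$$
For small $\gamma$ and $1\le i<m$, we have $\nu_i\ge eR_i$ and $\gamma\nu_i\le1/2$.

*Step 1: Cells and patterns.* A level-1 cell has $\Lambda_1=\lceil e^v\rceil$ consecutive frames. A level-$(i+1)$ cell consists of $M$ consecutive groups, each made of $R_i$ consecutive level-$i$ cells. Its length is $\Lambda_{i+1}=MR_i\Lambda_i$, so $\log\Lambda_m=v+O(1/\gamma)$.

Let $C'=3/\mathbb E_s(\xi e^\xi)$ and $C''=4+2C'+\log m$. A level-1 pattern is a nonempty interval $I$ of at most $C'v$ frames in the interior of a level-1 cell. Its value is
$$(1+\gamma)\sum_{t\in I}\xi_t-\log\Lambda_1-\log v-C''.$$
A level-$(i+1)$ pattern selects one group and a level-$i$ pattern in every cell of that group. Its value is the sum of their values minus $\log(MR_i)$.

Let $V_i$ be the largest value of a pattern in a level-$i$ cell. We claim that
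$$\mathbb P(V_i\ge y)\ge\min(1/2,\ \gamma\nu_ie^{-y}),\qquad 0\le y\le2(m+1-i)/\gamma.\tag{8}$$

*Step 2: The first level.* We need an interval with sum at least $x$, where
$$(1+\gamma)x=y+\log\Lambda_1+\log v+C''.$$
Uniformly in $y$, we have $x=(1+o(1))v$. Starting at the second frame, run successive trials. Each trial adds up fresh scores until the sum is negative, the sum reaches $x$, or $\lfloor C'v\rfloor$ steps have passed.

Under the law tilted by $e^\xi$ the drift is positive, and a trial reaches $x$ with probability at least $c$. The overshoot is bounded, so the success probability under $P_s$ is at least $ce^{-x}$. Under $P_s$ the drift is negative, so trials have bounded mean length. By Hoeffding's inequality, the first $\lfloor c\Lambda_1\rfloor$ trials fit in the interior of the cell, except with probability at most $\exp(-c\Lambda_1/v^2)$.

The expected number of successes among these trials is at least
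$$c\Lambda_1e^{-x}\ge\frac{c\,e^{\gamma x-y}}{v}\ge c\gamma e^{-y}\,\frac{\ell_{m-1}^{\,1+\varepsilon/2}}{\ell_m}\ge2\gamma\nu_1e^{-y}.$$
Independent trials with $u$ expected successes contain a success with probability at least $1-e^{-u}\ge0.6\min(1,u)$. The exceptional probability is negligible compared with $\gamma e^{-2m/\gamma}$. This proves (8) for $i=1$.

*Step 3: Induction.* Let $i<m$. By (8), $V_i$ stochastically dominates the following variable: with probability $\gamma\nu_i$ it is a standard exponential variable capped at $2(m+1-i)/\gamma$, and otherwise it is $-\infty$.

For $0\le y\le2(m-i)/\gamma$, the number $x=y+\log(MR_i)$ lies between $1/\gamma$ and this cap. The best values in a given group therefore sum to at least $x$ with probability at least
$$(\gamma\nu_i)^{R_i}\,\frac{x^{R_i-1}e^{-x}}{(R_i-1)!}\ \ge\ \frac{\gamma e^{-y}}{M}\,\frac{\nu_i^{R_i}}{R_i!}\ \ge\ \frac{2\gamma\nu_{i+1}e^{-y}}M.$$
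The last step uses $\nu_i^{R_i}/R_i!\ge e^{R_i}\ge\nu_{i+1}^2$. The $M$ groups are independent, which gives (8) at level $i+1$. Since $\gamma\nu_m=e^6$, we conclude that $\mathbb P(V_m\ge6)\ge1/2$.

*Step 4: The path.* Give the true states their true actions, and rename $s$ as $[m]$. Let the spare states $[1],\ldots,[m-1]$ copy its action. Let the last spare state $[0]$ have density $\phi_s$ and classifier $f$. For $1\le i\le m$, give $[i]\to[0]$ probability $1/\Lambda_i$ and $[0]\to[i]$ probability $1/(mv)$. Put all remaining mass on the diagonal.

Tile the stretches with $Z=s$ by level-$m$ cells, leaving $o(T)$ frames over. In each cell with $V_m\ge6$, select a best pattern and use state $[0]$ on its intervals. In the gap before a selected interval, use $[i]$, where $i$ is the highest level at which that interval comes first in its cell. Everywhere else follow $Z$.

If $i<m$, the previous interval lies in the preceding level-$i$ cell. The gap then has length at most $2\Lambda_i$, and staying in $[i]$ costs at most $4$. Entering $[0]$ from $[i]$ costs
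$$\log\Lambda_i=\log\Lambda_1+\sum_{l<i}\log(MR_l).$$
These are exactly the charges in Step 1, when each pattern's charge is assigned to its first interval. Staying in $[0]$ and leaving it cost at most $2C'+\log(mv)$. Staying in $[m]$ costs at most $2$ per level-$m$ cell.

The switches of $Z$ are accommodated by mixing a uniform transition matrix into this one, with weight equal to the number of stretches divided by $T$. This adds $o(T)$ to the cost.

Thus $\Gamma$ is at least the sum of $6\,\mathbb I(V_m\ge6)-2$ over the cells, minus $o(T)$. This holds for all $\beta\ge(1+\gamma)\beta_0$, because selected patterns have positive total score. The summands are independent, bounded, and have mean at least one. There are at least $(c_0-o(1))T/\Lambda_m$ of them. The law of large numbers and (4) finish the proof. ∎

### C. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1:* (i) Here $\gamma=0$, so (5) and (6) give $N=o_P(T)$. Then $\mathcal E=o_P(T)$ by (3), and $D=o_P(T)$ by (6).

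(ii) For some $s$ and $A$, we have $\psi_{s,A}(x,\beta)>1$ on a set of positive measure. Obtain $f$ from $f_s^\star$ by flipping the labels in $A$ on that set. Then $\mathbb E_se^{\beta\Delta}>1$ and $\mathbb E_s\Delta<0$, so $\mathbb E_se^{\beta_0\Delta}=1$ for some $\beta_0\in(0,\beta)$. Lemma 4, with a small fixed $\gamma$, gives $\hat\Gamma\ge cT$ with probability tending to one.

The rest of the argument does not use $m\ge1$. For $0<\theta\le1$, Hoeffding's lemma applied conditionally on $X$ shows that $\zeta=\theta(G+\beta\Delta)-C\theta^2$ satisfies the hypotheses of Lemma 3. Hence
$$\theta\hat\Gamma\le\mathcal E+C\theta^2T+o_P(T).$$
A small $\theta$ gives $\mathcal E\ge cT$, and then $N\ge cT$ by (3). Since $\mathcal H\le T$, a large constant $x$ in (7) gives $D\ge cT$. Finally, $D\le\varepsilon T+C_\varepsilon T\mathcal R$ for every $\varepsilon>0$, so $\mathcal R\ge c$. ∎

*Proof of Proposition 1:* Let $z_t$ be the common sign of the labels. Give both states the density $N(0,1)$ and the corresponding constant classifier, and set all transition probabilities to $1/2$. The gain per frame is at least $1.5-0.5-\log2-o_P(1)$, and $1.5-0.5-\log2>0.3$. By (4) and the preceding argument, $\mathcal R\ge c$ with probability tending to one.

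Both true states have the Bayes rule $+1$, and their predictor laws are mutually absolutely continuous. So if $\sum_sr_s(\hat f_{\sigma(s)})$ were sufficiently small, all four quantities $r_s(\hat f_j)$ would be below $c$. This contradicts $\mathcal R\ge c$. ∎

### D. Two lower bounds on the deficit

Let $0<\gamma\le1$ and fix $\bar v<\infty$. In the next two lemmas, $v$ and $\eta$ may be any functions of the transition counts. Each conclusion holds on the event that the stated hypotheses do. The constant $C_1$ depends on neither $\gamma$ nor $\bar v$.

Both proofs fix the actions and counts, change the off-diagonal entries of $p$ to obtain a matrix $\tilde p$, and work within one stretch. The *weight* of $(z_0,\ldots,z_n)$ is
$$W=\prod_{t=1}^n\tilde p_{z_{t-1}z_t}e^{\xi_t(z_t)}.$$
In the first stretch we may set $z_0=z_1$, losing a factor of at most two.

For a block of frames entered from $z_0=j$, let $W_j^0$ be the weight of the constant path. Let $M_j$ be the largest weight of a nonconstant path. Suppose that
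$$\mathbb E(W_j^0)^\theta+S\,\mathbb EM_j^\theta\le1\quad\text{for all }j.\tag{9}$$
Summing over the states at block boundaries then gives $\mathbb E\max_zW^\theta\le S$ over any fixed number of independent blocks.

*Lemma 5:* (Deficit at one time scale) If $C_1\le v\le\bar v$ and $0<\eta\le1/\log v$, then
$$\sum_{j:v_j\ge v}N_j\Big\{\log\frac{\eta v}{C_1}-2\eta(v_j-v)\Big\}\le B+\eta N+o_P(T).$$

*Proof:* If $\eta v<C_1$, the claim follows from (6). Otherwise put $\theta=1-\eta$ and $q=2ve^{-v}$. Multiply the off-diagonal entries of row $j$ by
$$w_j=\frac{\eta v}{C_1}\,e^{-2\eta(v_j-v)}\quad\text{if }v\le v_j<\infty,$$
and by $w_j=1$ otherwise. The entries of $\tilde p$ are at most one, and its row sums are at most $1+q/2$. We use blocks of independent random lengths, equal to $n\ge1$ with probability $q(1-q)^{n-1}$.

*Step 1: A tail bound.* Let $v/2\le v_j<\infty$. Put $\tilde b=w_jb_j\le e^{-v/2}$ and $\kappa=\min(1,\tilde b/q)$. We show that
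$$\mathbb P(M_j>x)\le\frac{C\kappa}{vx},\qquad x>0.\tag{10}$$
This improves on the first-moment bound by a factor of order $v$.

Let $Q_l(dx)=e^x\,\mathbb P(\xi(l)\in dx)$, a measure of mass at most one. Define a killed Markov process $(J_n,\Sigma_n)$, with law $\mathbb Q$, as follows. A step from $i$ to $l$ with score in $dx$ has probability $(1-q)\tilde p_{il}Q_l(dx)$ and adds $x+\log\tilde p_{il}$ to $\Sigma$. The process starts at $(\circ,0)$, where $\circ$ is a copy of $j$ that is left for good at the first switch. That switch adds $x+\log(\tilde p_{jl}/\tilde b)$ instead. Nonconstant paths thus have $W=\tilde be^{\Sigma_n}$.

Let $U_i(I)$ be the expected number of times $n\ge0$ at which the process started from $(i,0)$ is alive with $J_n\neq\circ$ and $\Sigma_n\in I$. Each step survives with probability at most $1-q/2$. The process ever switches out of $\circ$ with probability at most $\kappa$. Therefore
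$$U_i(\mathbb R)\le2/q,\qquad U_\circ(\mathbb R)\le2\kappa/q.$$

For $0<a<y$, let $\tau$ be the first time that $\Sigma_n>a$. All the logarithmic terms in the increments are nonpositive. Lemma 2(b), applied given the past and the next state, therefore yields
$$\mathbb Q(J_\tau=i,\ \Sigma_\tau>a+l)\le Ce^{-cl}\,\mathbb Q(J_\tau=i)\le Ce^{-cl}\kappa_i,$$
where $\kappa_\circ=1$ and $\kappa_i=\kappa$ for $i\ne\circ$. By the strong Markov property,
$$U_\circ[y,y+1]\le C\sum_i\kappa_i\sum_{l=0}^\infty e^{-cl}\,U_i[y-a-l-1,\ y-a-l+1].$$
Integrating over $a\in(0,y)$ gives
$$U_\circ[y,y+1]\le\frac{C\kappa}{qy}.\tag{11}$$

Summing over nonconstant paths and changing measure,
$$\mathbb P(M_j>x)\le\frac q{1-q}\int_{y>\log(x/\tilde b)}\frac{e^{-y}}{\tilde b}\,U_\circ(dy).$$
If $x\ge\kappa/v$, then $\log(x/\tilde b)\ge v/2-\log v\ge v/3$, and (11) gives (10). For smaller $x$, (10) is trivial.

*Step 2: One block.* Integrating (10) and using $v^\eta\le e$ gives
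$$\mathbb EM_j^\theta\le\frac{(C\kappa/v)^\theta}{\eta}\le\frac{C\kappa^\theta}{\eta v}.$$
If $v/2\le v_j<v$, then $\kappa=\min(1,b_j/q)\ge1/(2v)$, so $\kappa^\theta\le C\kappa$. If $v_j\ge v$, then $b_j<q$ and, as $2\theta\ge1$,
$$\kappa^\theta\le w_j^\theta\,\frac{b_j}q\,(2v)^\eta e^{\eta(v_j-v)}\le C\,\frac{\eta v}{C_1}\,\frac{b_j}q.$$
In both cases $\mathbb EM_j^\theta\le(C/C_1)\min(1,b_j/q)$, with $C$ independent of $C_1$.

A block has length at least $1/(2q)$ with probability at least $1/2$, so
$$\mathbb E(W_j^0)^\theta\le1-c\min(1,b_j/q).$$
Hence the inequality in (9) holds for these $j$ when $C_1$ is large. It is trivial when $v_j=\infty$.

Call $j$ *fast* if $v_j<v/2$. The total mean weight of paths in a block is at most $4$, so for fast $j$ the left side of (9) is at most $5S$. We multiply the weight of each block entered from a fast state by the penalty $(5S)^{-2}$. Then (9) holds for all $j$.

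*Step 3: Removing the blocks.* Extend a stretch of length $n$ by independent frames. Generate the blocks by marking each positive time independently with probability $q$. Time $n$ is marked with probability $q$, independently of the penalized weights up to $n$. In that event the stretch consists of between $1$ and $n$ complete blocks. The maximum penalized weight on the stretch therefore has $\theta$th moment at most $nS/q$.

By Jensen's inequality over the marks, the same bound holds when the penalty is replaced by
$$\exp\big(-C-Cq\,\#\{0\le t<n:z_t\text{ is fast}\}\big).$$
There are $o(T)$ independent stretches of total length $T$, and $q$ is bounded below because $v\le\bar v$. The product of the factors $Cn/q$ is thus $e^{o(T)}$. The union bound gives
$$\sum_jN_j\log w_j\le B+Cq\sum_{j\text{ fast}}n_j+o_P(T).$$
For fast $j$, we have $n_j\le N_j/b_j\le N_je^{v/2}$. Finally, $Cqe^{v/2}\le1/v\le\eta$. ∎

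*Lemma 6:* (Deficit when every state is slow) If $C_1\le v\le\bar v$ and $v_j\ge v$ for all $j$, then
$$B\ge\frac{vN}{20}-2e^{-v/10}\mathcal E-o_P(T).$$

*Proof:* Use blocks of fixed length $\Lambda=\lceil e^{v/10}\rceil$, and put $\eta=1/\Lambda$ and $\theta=1-\eta$. Within a stretch, call $j$ *weak* if $\mathbb E|e^{\xi(j)}-1|\le1/\Lambda$, and *strong* otherwise.

For strong $j$, Cauchy–Schwarz gives $\Lambda^{-2}\le4\,\mathbb E(e^{\xi(j)/2}-1)^2\le8(1-\mathbb Ee^{\xi(j)/2})$. Convexity between the exponents $1/2$ and $1$ then gives $\mathbb Ee^{\theta\xi(j)}\le1-\Lambda^{-3}/4$.

Put $g_j=1$ for weak states and $g_j=\Lambda$ for strong states. For $l\ne j$, set
$$\tilde p_{jl}=\Lambda^{1/2}\,b_j^{2\eta}\,(g_j/g_l)\,p_{jl}.$$
Let $\hat b_j=b_j^{1+2\eta}$, so that $\hat b_j^\theta\le b_j$. Every off-diagonal row sum of $\tilde p$ is at most $\Lambda^{-8}$.

Suppose $j$ is weak. There are three kinds of nonconstant path.

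1. Among paths with a single switch, to a weak state, the largest weight has mean at most $\Lambda^{1/2}\hat b_j(1+S/\Lambda)^\Lambda$. This uses $\mathbb E\max_{l\text{ weak}}e^{\xi(l)}\le1+S/\Lambda$.
2. Paths with a single switch, to a strong state, have total mean weight at most $\Lambda\cdot\Lambda^{-1/2}\hat b_j$.
3. Paths with two or more switches have total mean weight at most $\Lambda^{3/2}\hat b_j\{(1+\Lambda^{-8})^\Lambda-1\}\le\hat b_j$.

Hence $\mathbb EM_j^\theta\le C\Lambda^{1/2}b_j$, whereas $\mathbb E(W_j^0)^\theta\le1-\Lambda b_j/4$.

If $j$ is strong, then $\mathbb EM_j^\theta\le(2\Lambda^{5/2}\hat b_j)^\theta\le\Lambda^{-7}$, whereas $\mathbb E(W_j^0)^\theta\le1-\Lambda^{-2}/8$. So (9) holds in both cases when $C_1$ is large.

The ratios $g_j/g_l$ telescope within a stretch. Together with the last incomplete block, they cost a factor of at most $C\Lambda$ per stretch, and hence $e^{o(T)}$ in total. The union bound gives
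$$\tfrac12N\log\Lambda-2\eta\sum_jN_jv_j\le B+o_P(T),$$
and (3) finishes the proof. ∎

### E. Proof of Theorem 2

Throughout, $\gamma$ is small and fixed, and assertions hold outside events of vanishing probability. Steps 1–3 take place on the event $N\ge e^{-\bar v}T$. There the $o_P(T)$ terms are negligible compared with both $N$ and $\gamma\mathcal E$.

*Step 1: The true scenes use $S_0$ slow states.* By (5) and (6),
$$N\le C_2\gamma\mathcal E.\tag{12}$$
With (3), this gives $\log(T/N)\ge c/\gamma$, so $\mathcal E/T$ is small.

Put $c_1=c_0/(2S)$. Each true state $s$ shares at least $c_1T$ times $t<T$ with some fitted state $j(s)$. By (6), their Gaussian densities satisfy $h^2\le C\mathcal E/T$. The $\phi_s$ are distinct, so the states $j(s)$ are distinct.

Let $u=\log(c_1T/N)\le\bar v$. Then $v_{j(s)}\ge u$ for every $s$. Also $\mathcal E\le2uN$, and (12) gives $u\ge1/(2C_2\gamma)$. Since $v_j\le\log(2T/N_j)$,
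$$\sum_jN_j(v_j-u)_+\le\sum_jN_j\log\frac{2N}{c_1N_j}\le CN.\tag{13}$$

*Step 2: No spare state.* If $m=0$, then all $v_j\ge u$. Lemma 6 and (5) give
$$\frac{uN}{20}\le(2\gamma+4e^{-u/10})\,uN+o_P(T).$$
This is impossible for $\gamma$ below a constant that does not depend on $\bar v$. As $\bar v$ is arbitrary, $N=o_P(T)$. Part (i) follows from (3) and (6).

*Step 3: The upper bound.* Let $m\ge1$ and take $\bar v=\ell_1/\gamma$. If $N<e^{-\bar v}T$, the desired bound on $\rho$ already holds. Fix $\varepsilon<1/10$ and put $u_0=\varepsilon/(C_2\gamma)<u$.

If all $v_j\ge u_0$, then Lemma 6 and (5) would give $u_0N/20\le C\ell_1N$, which is false for small $\gamma$. So at least one state has $v_j<u_0$, and at least $S_0$ states have $v_j\ge u$. At most $m-1$ of the $v_j$ therefore lie in $[u_0,u)$.

List their distinct values, followed by $u$, as $u_1<\cdots<u_n=u$, where $n\le m$. Put
$$g=\gamma u,\qquad \bar N_i=\sum_{j:v_j\ge u_i}N_j,\qquad y_i=\frac{\gamma\mathcal E}{\bar N_i},$$
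with $\bar N_{n+1}=0$ and $y_{n+1}=\infty$. By (3), (12), and (13),
$$\mathcal E\le u_0N+u\bar N_1+CN\le2\varepsilon\mathcal E+u\bar N_1.$$
Hence $y_1\le y_*:=g/(1-2\varepsilon)$.

By (13) again, $\sum_{j:v_j\ge u_i}N_j(v_j-u_i)\le u\bar N_{i+1}+CN$. Apply Lemma 5 with
$$v=u_i,\qquad\eta=\min\Big(\frac{\varepsilon y_{i+1}}{2u},\ \frac1{\log u}\Big).$$
Using (5) and (12), we obtain
$$\bar N_i\log\frac{\eta u_i}{C_1}\le(1+2\varepsilon)\gamma\mathcal E.$$
Since $u_i\ge u_0=\varepsilon u/(C_2g)$, this implies
$$\min\Big(y_{i+1},\ \frac u{\log u}\Big)\le\Psi(y_i),\qquad\Psi(y)=C_\varepsilon\,g\,e^{(1+2\varepsilon)y}.$$
The function $\Psi$ is increasing, and we may assume $\Psi(y)\ge y$ because $g\ge1/(2C_2)$. Iterating up to the first $i$ with $y_{i+1}\ge u/\log u$ gives
$$\frac u{\log u}\le\Psi^{\circ m}(y_*).\tag{14}$$

As $u\ge c/\gamma$, inequality (14) forces $g\to\infty$ as $\gamma\downarrow0$. For small $\gamma$ we thus have $\Psi(y)\le e^{ay}$ for all $y\ge g$, where $a=1+3\varepsilon$. Because $ae^{ay}+1\le e^{ay+1}$ for $y\ge0$, taking $m$ logarithms in (14) gives
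$$\log_m(u/\log u)\le\frac{1+3\varepsilon}{1-2\varepsilon}\,g+1.$$
The left side is at least $(1-o(1))\ell_m$. Therefore $u\ge(1-6\varepsilon)\ell_m/\gamma$ for small $\gamma$. This proves the upper bound on $\rho=c_1e^{-u}$, since $\varepsilon$ is arbitrary.

The upper bound on $\mathcal R$ follows because (3) and (6) give $\mathcal R\le C\rho\log(e/\rho)+o_P(1)$.

*Step 4: The lower bound.* Obtain $f$ from $f_s^\star$ by flipping the labels in $A$ on the set in Assumption 4. Then Lemma 4 applies with $\beta_0=\beta_c$. By (5) and (6), $\hat\Gamma\le\gamma\mathcal E+o_P(T)$. With (3), this yields
$$\rho\ge\exp\{-(1+3\varepsilon)\ell_m/\gamma\}.$$
Finally, (3) and (6) give $\mathcal H\le CN\log(e/\rho)$. In (7) take $x=C_3\{\log(e/\rho)\}^{C_3}$, with $C_3$ large enough that the term involving $\mathcal H$ is at most $N/2$. Then $D\ge cN/x$. Lemma 2(a) gives $D\le CT\mathcal R$, so
$$\mathcal R\ge\frac{c\,\rho}{\{\log(e/\rho)\}^{C_3}}\ge\exp\{-(1+4\varepsilon)\ell_m/\gamma\}.$$
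Since $\varepsilon$ is arbitrary, the proof is complete. ∎
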